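# MATCHING BOUNDS ON THE NETWORK AMPLIFICATION OF FEEDBACK BIAS IN CONSENSUS NORMALIZED LMS FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Guo showed that, as the step size $\mu$ tends to zero, a deterministic matrix recursion approximates the mean square error of the consensus normalized least mean squares filter, even when the regressors are generated by feedback and no sensor can identify the parameter alone. This paper studies how far that approximation can be made uniform in the network. We consider white disturbances and regressors whose mean information matrices are constant in time, well conditioned on their ranges, and jointly nonsingular. The regressors have memory $\tau$ in a conditional fourth moment sense. Suppose that the parameter has dimension at least two and that $\mu\tau$ is below a constant. For every connected symmetric weight matrix with self-weights at most $1/2$, we prove that the worst-case steady-state error at the worst sensor has exact order
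$$\mu\sigma^2+\mu^2\tau\sigma^2\,t_{\rm mix}+\gamma^2t_{\rm mix}/\mu .$$
Here $\sigma$ is the noise level, $\gamma$ is the speed of parameter variation, and $t_{\rm mix}$ is the mixing time of the network. On vertex-transitive networks, the network average obeys the same formula with the inverse spectral gap in place of $t_{\rm mix}$. The middle term is caused by feedback and is missed by the deterministic recursion. It can arise even when the regressors and the noises are each i.i.d. On slowly mixing networks it changes the minimax step size from order $\gamma$ to order $\gamma^{2/3}$ over an explicit range of $\gamma$.

**Key words.** distributed adaptive filter, least mean squares, feedback, tracking performance, lower bound, mixing time

**AMS subject classifications.** 93E15, 62M20, 60J10, 68W15

## 1. Introduction.

In a consensus adaptive filter, each sensor corrects its estimate with its own measurement and also moves it toward the estimates of its neighbors. Such filters are most useful when each sensor observes only part of the unknown parameter. In control applications, the regressors also depend on past outputs, and hence on past noises. A performance theory for these applications must handle both features at once.

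For a single sensor, Guo [4] and Guo and Ljung [5] developed stability and performance theories that permit feedback. Xie and Guo [15] extended them to the consensus normalized least mean squares (NLMS) filter under a cooperative information condition. Their Theorem 4.3 compares the true error matrix $\Pi_k$ with the solution $\widehat\Pi_k$ of a deterministic recursion. Apart from a transient, the difference is $o(\mu+\gamma^2/\mu)$ as $\mu\to0$. They conclude that the step size should be proportional to $\gamma$ [15, Remark 4.4]. The network is fixed in these statements, so they do not say how small $\mu$ must be on a large network.

Several other results bear on this question. Huo, Chen, and Xie [6] proved that constant step size linear stochastic approximation with Markovian data generally has a bias of order $\mu$. A related bias, which does not average out over many units, is classical for dynamic panel models [11]. In a fixed system the squared bias is negligible against a variance of order $\mu$.

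For networks, upper bounds with dependent data appear in, e.g., [3, 16]. Versini, Mangold, and Dieuleveut [14] expand the bias and variance of decentralized stochastic gradient descent when the noise is independent over time and every local objective is strongly convex. Spectral lower bounds for gradient tracking are given in [2], and Jadbabaie and Olshevsky [7] relate the disagreement of noisy consensus to hitting times. To our knowledge, the network dependence of the error caused by feedback at partially informed sensors has not been determined.

We determine it up to constants, for time-invariant mean information matrices that are well conditioned on their ranges, regressor memory $\tau$, and small $\mu\tau$. The effect is easiest to describe for a constant parameter and spatially uncorrelated white noise. With exogenous regressors, the error of every sensor is then $O(\mu\sigma^2)$ on every network, and so is the predicted error. We show that feedback adds at most $O(\mu^2\tau\sigma^2t_{\rm mix})$. In dimension at least two, we construct signals attaining this order on every connected network with symmetric weights and self-weights at most $1/2$. Thus the approximation breaks down at $\mu\asymp1/(\tau t_{\rm mix})$. On a ring this threshold is $1/(\tau n^2)$. On a bounded-degree expander it is $1/(\tau\log n)$, although the spectral gap is bounded away from zero.

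The upper bound comes from a local energy inequality, summed against random walk weights. The lower bound chooses the sensing directions by a matrix scaling problem and a maximum cut, and then uses the equivalence of mixing times and hitting times of large sets [12, 13]. We borrow the comparison process from [5, 15], its first-order correction from [1], and the idea of a discounted perturbation of the state from stochastic approximation [8].

Section 2 describes the filter, and section 3 contains the definitions and conditions. The results are stated in section 4 and proved in section 5, with two lemmas deferred to the appendices. Section 6 gives examples, one of them solved exactly, and section 7 concludes.

## 2. Problem formulation.

Sensor $i=1,\dots,n$ observes
$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad \theta_{k+1}=\theta_k+\gamma\omega_{k+1},\qquad k\ge0, \tag{2.1}$$
where $\varphi_k^i,\theta_k\in\mathbb R^m$ and $\gamma\ge0$. Let $A=(a_{ij})$ be the weight matrix of the network and $\mathcal L=I-A$ its Laplacian. The consensus NLMS filter of [15] is
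$$\widehat\theta_{k+1}^i=\widehat\theta_k^i+\mu\Big\{L_k^i\big[y_k^i-(\varphi_k^i)^T\widehat\theta_k^i\big]-\nu\sum_ja_{ij}(\widehat\theta_k^i-\widehat\theta_k^j)\Big\},\qquad L_k^i=\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}, \tag{2.2}$$
where $\mu,\nu\in(0,1)$ and $\mu(1+2\nu)\le1$. The consensus gain $\nu$ is fixed throughout.

For $x\in\mathbb R^{mn}$, let $x^i\in\mathbb R^m$ denote its $i$th block. Put
$$F_k^i=L_k^i(\varphi_k^i)^T,\qquad G_k={\rm diag}\{F_k^i\}+\nu\mathcal L\otimes I_m,\qquad V_k={\rm col}\{v_k^i\},\qquad \xi_k^i=\mu L_k^iv_k^i-\gamma\omega_{k+1}.$$
Then $0\le G_k\le(1+2\nu)I$, and the error $\widetilde\Theta_k={\rm col}\{\widehat\theta_k^i-\theta_k\}$ satisfies
$$\widetilde\Theta_{k+1}=(I-\mu G_k)\widetilde\Theta_k+\xi_k. \tag{2.3}$$
Under the conditions below, $G=\mathbb E[G_k]$ does not depend on $k$. The comparison process is
$$\bar\Theta_{k+1}=(I-\mu G)\bar\Theta_k+\xi_k. \tag{2.4}$$
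We take $\widetilde\Theta_0=\bar\Theta_0=0$; see Remark 3.1. The true error matrix is $\Pi_k=\mathbb E[\widetilde\Theta_k\widetilde\Theta_k^T]$. Its prediction in [15] is $\widehat\Pi_k=\mathbb E[\bar\Theta_k\bar\Theta_k^T]$, which solves
$$\widehat\Pi_{k+1}=(I-\mu G)\widehat\Pi_k(I-\mu G)+\mathbb E[\xi_k\xi_k^T]. \tag{2.5}$$
Our aim is to compare (2.3) with (2.4), keeping the dependence on $A$ explicit.

## 3. Definitions and conditions.

### 3.1. Some definitions.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. Inequalities between vectors are entrywise. Inequalities between symmetric matrices are in the semidefinite order, unless stated otherwise. Let $\mathbf 1\in\mathbb R^n$ be the all-ones column, $\bar p=\mathbf 1^T/n$, and $\mathcal F_k=\sigma\{\varphi_j^i,\omega_j,v_{j-1}^i: i\le n,\ j\le k\}$.

**DEFINITION 3.1.** The *relaxation time* $t_{\rm rel}$ is the reciprocal of the second smallest eigenvalue of $\mathcal L$. Let $Q=(I+A)/2$, and let $D(t)$ be the largest total variation distance between a row of $Q^t$ and $\bar p$. The *mixing time* is $t_{\rm mix}=\min\{t:D(t)\le1/4\}$. The matrix $A$ is *transitive* if the permutations of the sensors that preserve $A$ act transitively.

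**DEFINITION 3.2.** For a random vector $X\in\mathbb R^{mn}$, put
$$\mathcal E_{\max}(X)=\max_i\mathbb E\|X^i\|^2,\qquad \mathcal E_{\rm ave}(X)=\frac1n\sum_i\mathbb E\|X^i\|^2.$$
The pair $(\mathcal E,T)$ stands for either $(\mathcal E_{\max},t_{\rm mix})$, the *worst-sensor case*, or $(\mathcal E_{\rm ave},t_{\rm rel})$, the *average case*.

The letters $c,C$ denote positive constants that depend only on $m$, $\nu$, and the number $\lambda$ below. They may change from line to line. They never depend on $n,A,\mu,\tau,\sigma,\gamma$, or $k$. We write $a\asymp b$ if $cb\le a\le Cb$.

### 3.2. Conditions.

**CONDITION 3.1** (network). The matrix $A$ is symmetric and stochastic, its graph is connected, and $n\ge2$.

**CONDITION 3.2** (information). The matrices $F^i=\mathbb E[F_k^i]$ do not depend on $k$. If $P^i$ is the orthogonal projector onto the range of $F^i$, then for some $\lambda\in(0,1)$,
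$$F^i\ge\lambda P^i\quad\text{for all }i,\qquad \frac1n\sum_iF^i\ge\lambda I_m. \tag{3.1}$$

**CONDITION 3.3** (memory). For some $\tau\ge1$, the fluctuations $\widetilde F_k^i=F_k^i-F^i$ satisfy
$$\mathbb E\bigg[\Big\|\sum_{j=k+1}^{k+r}\widetilde F_j^i\Big\|^4\,\bigg|\,\mathcal F_k\bigg]\le(\tau r)^2\qquad\text{for all } i,\ k\ge0,\ r\ge1. \tag{3.2}$$

**CONDITION 3.4** (disturbances). Given $\mathcal F_k$, the variables $v_k^i$, $\omega_{k+1}$, and $v_k^i\omega_{k+1}$ have mean zero. Moreover, $\|v_k^i\|_{L_4}\le\sigma$ with $\sigma>0$, and $\|\omega_k\|_{L_4}\le1$.

*Remark* 3.1. Each $F^i$ may be singular or zero, and the regressors may depend on past disturbances. By (3.1) and (3.2), the network average of $\mathbb E[\sum_{j=k+1}^{k+r}F_j^i|\mathcal F_k]$ is at least $(\lambda r-\sqrt{\tau r})I_m$. Hence the cooperative information condition of [15] holds. By [15, Theorem 4.1], any deterministic initial error is forgotten, so starting from zero does not affect steady-state statements.

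*Remark* 3.2. Suppose that the Frobenius norm of $\mathbb E[\widetilde F_k^i|\mathcal F_{k-t}]$ is almost surely at most $\phi(t)$, where $\sum_{t\ge0}\phi(t)<\infty$. The Doob martingale of the sum in (3.2) then has initial value and increments bounded by $2\sum_t\phi(t)$, so Condition 3.3 holds. Conditions 3.2 and 3.3 are not implied by the assumptions of [15]. However, the signals constructed for our lower bounds also satisfy all the assumptions of [15, Theorem 4.3].

The last condition is needed only for lower bounds.

**CONDITION 3.5.** We have $m\ge2$, $\lambda\le1/(16m)$, and $a_{ii}\le1/2$ for all $i$. In the average case, $A$ is also transitive.

## 4. The main results.

### 4.1. Upper and lower bounds.

**THEOREM 4.1.** *There are constants $c_1,C>0$, depending only on $\lambda$ and $\nu$, with the following property. If Conditions 3.1–3.4 hold and $\mu\tau\le c_1$, then for all $k\ge0$,*
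$$\mathcal E(\bar\Theta_k)\le CT\Big(\mu\sigma^2+\frac{\gamma^2}\mu\Big),\qquad \mathcal E(\widetilde\Theta_k-\bar\Theta_k)\le C\mu\tau T\Big(\mu\sigma^2+\frac{\gamma^2}\mu\Big). \tag{4.1}$$

The next theorem shows that the factor $\mu\tau T$ cannot be reduced.

**THEOREM 4.2.** *There is a constant $c_2\in(0,c_1]$ with the following property. Let Conditions 3.1 and 3.5 hold, and let $\gamma=0$, $\sigma>0$, $\tau\ge1$, and $\mu\tau\le c_2$. Then there are strictly stationary, finite-valued, finitely dependent signals, independent across sensors, that satisfy Conditions 3.2–3.4 and have the following properties.*

(i) *The prediction satisfies $\widehat\Pi_k\le\mu\sigma^2I$ for all $k$. If the noise sequence is replaced by an independent copy while the regressors are kept, then also $\Pi_k\le\mu\sigma^2I$.*

(ii) *With the original noise sequence,*
$$\liminf_{k\to\infty}\mathcal E\big(\mathbb E[\widetilde\Theta_k]\big)\ge c\,\mu^2\tau\sigma^2T. \tag{4.2}$$

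(iii) *If $m\ge3$, every $F^i$ is singular.*

(iv) *If $\tau=1$, the regressors and the noises are each i.i.d. in time, the signals do not depend on $\mu$, and* (i) *and* (ii) *hold whenever $\mu(1+2\nu)\le1$.*

*Remark* 4.1. The two systems in (i) and (ii) have the same regressor law and the same noise law. Their errors differ by a factor of at least $c\mu\tau T$. Hence no formula built from these two laws alone predicts the error within a constant factor when $\mu\tau T$ is large. This is consistent with [15, Theorem 4.3], whose constant may depend on the network.

### 4.2. The exact worst-case error.

Let $\mathcal C$ be the class of signals that satisfy Conditions 3.2–3.4, with given $m,\lambda,\tau,\sigma$, and also $\mathbb E[V_kV_k^T|\mathcal F_k]\le\sigma^2I$. Define
$$J(\mu)=\sup_{\mathcal C}\ \limsup_{k\to\infty}\ \mathcal E(\widetilde\Theta_k).$$

**THEOREM 4.3.** *Under Conditions 3.1 and 3.5, for all $\gamma\ge0$ and $\mu\tau\le c_2$,*
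$$J(\mu)\asymp\mu\sigma^2+\mu^2\tau\sigma^2T+\frac{\gamma^2T}{\mu}. \tag{4.3}$$
*The upper bound does not require Condition 3.5.*

**COROLLARY 4.4.** *Let Conditions 3.1 and 3.5 hold, and consider step sizes with $\mu\tau\le c_2$.*

(a) *Let $\gamma=0$. Along any sequence of networks and step sizes, the quantity*
$$\frac1{\mu\sigma^2}\sup_{\mathcal C}\limsup_{k\to\infty}\big|\mathcal E(\widetilde\Theta_k)-\mathcal E(\bar\Theta_k)\big|$$
*tends to zero if $\mu\tau T\to0$, and to infinity if $\mu\tau T\to\infty$.*

(b) *Let $\gamma>0$ and*
$$\mu^\circ=\min\Big\{\frac{\gamma\sqrt T}{\sigma},\ \Big(\frac{\gamma^2}{\tau\sigma^2}\Big)^{1/3}\Big\}.$$
*If $\mu^\circ\tau\le c_2$, then*
$$J(\mu^\circ)\asymp\gamma\sigma\sqrt T+T(\tau\sigma^2\gamma^4)^{1/3},\qquad J(\mu)\ge c\max\Big\{\frac{\mu}{\mu^\circ},\frac{\mu^\circ}{\mu}\Big\}J(\mu^\circ).$$

*Remark* 4.2. Among these step sizes, the rule $\mu\propto\gamma$ has the minimax order when $\gamma\tau/\sigma\le T^{-3/2}$. When $T^{-3/2}\le\gamma\tau/\sigma\le c_2^{3/2}$, the minimax step size has order $\gamma^{2/3}$, and the minimax error has order $\gamma^{4/3}T$.

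*Remark* 4.3. The class $\mathcal C$ does not involve $A$. With weights $a_{ij}=1/n$ we have $t_{\rm mix}\le2$, so the signals of Theorem 4.2 then give an error $O(\mu\sigma^2)$. The loss in (4.2) is therefore not due to a lack of information.

## 5. Proofs of the main results.

We use the following known facts.

**LEMMA 5.1.** *Assume Condition 3.1.*

(a) (See [9, Chapters 4 and 12].) *The function $D(t)$ is nonincreasing, $D(jt_{\rm mix})\le2^{-j}$ for integers $j\ge1$, and $t_{\rm mix}\ge(2t_{\rm rel}-1)\log2$.*

(b) (See [13, Theorem 1.1] and [12].) *Let $H_S$ be the first time $t\ge0$ at which the Markov chain with transition matrix $A$ is in $S$. There is a universal constant $C_0$ such that*
$$t_{\rm mix}\le C_0\max_{|S|\ge n/4}\max_i\mathbb E_i[H_S].$$

Since $\mathcal L\le2I$ and $t_{\rm mix}\ge1$, we have $1/2\le t_{\rm rel}\le2t_{\rm mix}$.

### 5.1. Proof of Theorem 4.1.

We work in a slightly more general setting, which will be used again in section 5.2. Keep $F^i,P^i,G$ as above, and let $\{\mathcal F_k\}$ be any filtration. Assume the following.

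* (A1) The matrices $\widetilde F_k={\rm diag}\{\widetilde F_k^i\}$ are adapted, $\widetilde F_k^i=P^i\widetilde F_k^iP^i$, $\|\widetilde F_k^i\|\le\delta\le1$, and (3.2) holds for some $\tau>0$.
* (A2) The vector $\xi_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[\xi_k|\mathcal F_k]=0$, and $\|\xi_k^i\|_{L_4}^2\le2\mu s$ for some $s\ge0$.

All state sequences are zero for $k\le0$. For an adapted square integrable sequence $X$, define $Z$, $\bar Z$, and $\mathcal KX$ by
$$\begin{aligned}Z_{k+1}&=(I-\mu G-\mu\widetilde F_k)Z_k+\xi_k,\\ \bar Z_{k+1}&=(I-\mu G)\bar Z_k+\xi_k,\\ (\mathcal KX)_{k+1}&=(I-\mu G)(\mathcal KX)_k-\mu\widetilde F_kX_k.\end{aligned} \tag{5.1}$$
Then $Z=\bar Z+\mathcal KZ$. In this subsection, constants depend only on $\lambda$ and $\nu$. Put $c_0=\min\{2\lambda,\nu\}$, and assume $\mu\le c_0/16$.

For $x\in\mathbb R^{mn}$, define the columns $q(x),d(x)\in\mathbb R^n$ by
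$$q_i(x)=\|x^i\|^2,\qquad d_i(x)=\|P^ix^i\|^2+\sum_ja_{ij}\|x^i-x^j\|^2.$$
Since $F^i\le P^i$, we have $q(Gx)\le2d(x)$. Set
$$W=I-\mu\nu\mathcal L,\qquad N=\lceil16T/(\mu\nu)\rceil.$$
In the average case let $\mathcal P=\{\bar p\}$. In the worst-sensor case let $\mathcal P$ consist of all probability row vectors $p$ with $pA\le2p$.

**LEMMA 5.2.** *We have $\bar p\in\mathcal P$, $\mathcal PW\subset\mathcal P$, and $\mathcal E(X)\le2\sup_{p\in\mathcal P}p\,\mathbb Eq(X)$ for every random vector $X$. For every column $w\ge0$ and every $p\in\mathcal P$,*
$$pW^Nw\le\bar pw+\tfrac12\sup_{p'\in\mathcal P}p'w. \tag{5.2}$$

*Proof.* Only the worst-sensor case needs an argument. The stochastic matrix $W$ commutes with $A$, so it preserves $\mathcal P$. Row $i$ of $(2I-A)^{-1}=\sum_{r\ge0}2^{-r-1}A^r$ belongs to $\mathcal P$, and its $i$th entry is at least $1/2$. Thus $\max_iw_i\le2\sup_{p\in\mathcal P}pw$.

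Next, $W=(1-2\mu\nu)I+2\mu\nu Q$. Hence $W^N=\mathbb E[Q^B]$, where $B$ is binomial with mean at least $32t_{\rm mix}$. Chebyshev's inequality gives $\mathbb P(B<3t_{\rm mix})\le1/8$. By Lemma 5.1(a), each row of $W^N$ is within total variation distance $1/4$ of $\bar p$. Therefore $pW^Nw\le\bar pw+\frac14\max_iw_i$, which gives (5.2). ∎

**LEMMA 5.3.** *Let $x,\psi\in\mathbb R^{mn}$ with $P^i\psi^i=\psi^i$ for all $i$, and let $x'=(I-\mu G)x+\mu(G-I)\psi$. Then, for $p\in\mathcal P$,*
$$p\,q(x')\le pWq(x)-\tfrac12c_0\mu\,p\,d(x)+C\mu\,p\,q(\psi). \tag{5.3}$$
*Moreover,*
$$\bar p\,d(x)\ge\frac{\lambda}{4t_{\rm rel}}\,\bar p\,q(x). \tag{5.4}$$

*Proof.* Write $\mathsf D=p\,d(x)$ and $\mathsf Y=p\,q(\psi)$. First,
$$2x^i\cdot(Gx)^i=2x^i\cdot F^ix^i+\nu(\mathcal Lq(x))_i+\nu\sum_ja_{ij}\|x^i-x^j\|^2\ge\nu(\mathcal Lq(x))_i+c_0d_i(x).$$
Next,
$$((G-I)\psi)^i=(F^i-(1-\nu)I)\psi^i-\nu\sum_ja_{ij}\psi^j.$$
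The first term lies in the range of $P^i$ and has norm at most $\|\psi^i\|$. Also $x^i\cdot\psi^j=(x^i-x^j)\cdot\psi^j+P^jx^j\cdot\psi^j$. Hence
$$|x^i\cdot((G-I)\psi)^i|\le\|P^ix^i\|\|\psi^i\|+\sum_ja_{ij}\big(\|x^i-x^j\|+\|P^jx^j\|\big)\|\psi^j\|.$$
By the Schwarz inequality and $pA\le2p$, the $p$-average of the right side is at most $(3+\sqrt2)\sqrt{\mathsf{DY}}$. Likewise $p\,q((G-I)\psi)\le6\mathsf Y$. Expanding the square gives
$$p\,q(x')\le pWq(x)-c_0\mu\mathsf D+10\mu\sqrt{\mathsf{DY}}+\mu^2(4\mathsf D+12\mathsf Y).$$
Now (5.3) follows from $4\mu\le c_0/4$ and $10\sqrt{\mathsf{DY}}\le c_0\mathsf D/4+100\mathsf Y/c_0$.

For (5.4), let $\bar x$ be the mean of the blocks and $x_\perp=x-\mathbf 1\otimes\bar x$. Then
$$\sum_id_i(x)\ge\sum_i\|P^ix^i\|^2+\frac{2\|x_\perp\|^2}{t_{\rm rel}},\qquad \lambda n\|\bar x\|^2\le\sum_i\|P^i\bar x\|^2\le2\sum_i\|P^ix^i\|^2+2\|x_\perp\|^2.$$
Combine these with $\|x\|^2=n\|\bar x\|^2+\|x_\perp\|^2$ and $t_{\rm rel}\ge1/2$. ∎

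Fix a final time $K$. For a sequence $w$ of nonnegative columns, and for a square integrable sequence $X$, put
$$\langle w\rangle=\sup_{k\le K,\,p\in\mathcal P}\ \mu\sum_{r=0}^{N-1}pW^rw_{k-r},\qquad \|X\|_*^2=\sup_{k\le K,\,p\in\mathcal P}p\,\mathbb Eq(X_k)+\langle\mathbb Ed(X)\rangle.$$
Both terms of $\|X\|_*^2$ are finite suprema of nonnegative quadratic forms, so $\|\cdot\|_*$ is a seminorm. No constant below depends on $K$.

**LEMMA 5.4.** *Let $\Psi$ be adapted and square integrable, with $P^i\Psi_k^i=\Psi_k^i$, and let $\xi$ satisfy* (A2). *If*
$$R_{k+1}=(I-\mu G)R_k+\mu(G-I)\Psi_k+\xi_k,$$
*then $\|R\|_*^2\le C(\langle\mathbb Eq(\Psi)\rangle+sT)$.*

*Proof.* Write $\mathsf q_k=\mathbb Eq(R_k)$, $\mathsf d_k=\mathbb Ed(R_k)$, $w_k=\mathbb Eq(\Psi_k)$, and $\mathsf B=\langle w\rangle+sT$. By (5.3) and (A2),
$$p\mathsf q_{k+1}+\tfrac12c_0\mu\,p\mathsf d_k\le pW\mathsf q_k+C\mu\,pw_k+2\mu s. \tag{5.5}$$
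For $p=\bar p$, inequality (5.4) gives
$$\bar p\mathsf q_{k+1}\le(1-c\mu/t_{\rm rel})\bar p\mathsf q_k+C\mu\,\bar pw_k+2\mu s.$$
We have $8t_{\rm rel}\le\mu N\le CT$. Iterating, and grouping the terms in blocks of length $N$, we obtain $\bar p\mathsf q_k\le C\mathsf B$ for $k\le K$.

Now apply (5.5) at time $k-r$ with weight $pW^r$, and sum over $0\le r<N$. By (5.2), for $k\le K$,
$$p\mathsf q_{k+1}+\tfrac12c_0\mu\sum_{r=0}^{N-1}pW^r\mathsf d_{k-r}\le pW^N\mathsf q_{k+1-N}+C\mathsf B\le\tfrac12\sup_{j\le K,\,p'\in\mathcal P}p'\mathsf q_j+C\mathsf B.$$
Taking the supremum of the first term on the left shows that $\sup p'\mathsf q_j\le C\mathsf B$. The same inequality then gives $\langle\mathsf d\rangle\le C\mathsf B$. ∎

To bound $\mathcal KX$, introduce the discounted perturbation
$$\Psi_{k+1}=(1-\mu)\Psi_k+\mu\widetilde F_kX_k, \tag{5.6}$$
and put $(\Lambda w)_k=\mu\sum_{r\ge1}e^{-\mu r/2}w_{k-r}$.

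**LEMMA 5.5.** *For every adapted square integrable $X$, we have $\mathbb Eq(\Psi_k)\le C\delta^2(\Lambda\mathbb Ed(X))_k$. For $X=Z$, we also have*
$$\mathbb Eq(\Psi_k)\le C\mu\tau\big[(\Lambda\mathbb Ed(Z))_k+s\mathbf 1\big].$$

*Proof.* See Appendix A. ∎

**PROPOSITION 5.6.** *There is $c_1>0$ such that, under* (A1) *and* (A2), *if $\max\{\mu,\mu\tau\}\le c_1$, then for all $k$,*
$$\mathcal E(\bar Z_k)\le CsT,\qquad \mathcal E(Z_k-\bar Z_k)\le C\mu\tau sT,\qquad \mathcal E\big(Z_k-\bar Z_k-(\mathcal K\bar Z)_k\big)\le C\delta^2\mu\tau sT.$$

*Proof.* We first show that
$$\langle\Lambda w\rangle+\sup_{k\le K,\,p\in\mathcal P}p(\Lambda w)_k\le C\langle w\rangle. \tag{5.7}$$
The functional $\langle\cdot\rangle$ is subadditive and does not increase under time delays, which bounds the first term. For the second, $pW^r\ge(1-\mu)^rp\ge p/4$ when $r<1/\mu$. So the sum of $\mu\,pw_j$ over any $\lceil1/\mu\rceil$ consecutive times $j\le K$ is at most $4\langle w\rangle$. Summing over such blocks with their geometric weights proves (5.7).

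By (5.1) and (5.6), the sequence $R=\mathcal KX+\Psi$ satisfies the recursion of Lemma 5.4 with $\xi=0$ and $s=0$. Also $p\,d(\psi)\le7p\,q(\psi)$ for $p\in\mathcal P$. Hence
$$\|\mathcal KX\|_*^2\le2\|R\|_*^2+2\|\Psi\|_*^2\le C\langle\mathbb Eq(\Psi)\rangle+2\sup_{k\le K,\,p\in\mathcal P}p\,\mathbb Eq(\Psi_k).$$
Lemma 5.5 and (5.7) now give
$$\|\mathcal KX\|_*^2\le C\delta^2\|X\|_*^2,\qquad \|\mathcal KZ\|_*^2\le C\mu\tau(\|Z\|_*^2+sT). \tag{5.8}$$

Lemma 5.4 with $\Psi=0$ gives $\|\bar Z\|_*^2\le CsT$. Since $Z-\bar Z=\mathcal KZ$,
$$\|Z-\bar Z\|_*^2\le C\mu\tau(\|Z-\bar Z\|_*^2+sT).$$
For small $c_1$ this yields $\|Z-\bar Z\|_*^2\le C\mu\tau sT$. Finally, $Z-\bar Z-\mathcal K\bar Z=\mathcal K(Z-\bar Z)$, to which the first bound in (5.8) applies. The claims follow from Lemma 5.2, because $K$ is arbitrary. ∎

To obtain Theorem 4.1, note that $F_k^i\ge0$ has mean $F^i$. It therefore vanishes almost surely on the kernel of $F^i$, and (A1) holds with $\delta=1$. Condition 3.4 gives (A2) with $s=\mu\sigma^2+\gamma^2/\mu$. Since $\tau\ge1$, Proposition 5.6 applies to $Z=\widetilde\Theta$ and $\bar Z=\bar\Theta$. ∎

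### 5.2. Proof of Theorem 4.2.

We begin with an elementary bound that does not involve the network.

**LEMMA 5.7.** *Let $\gamma=0$. For signals in $\mathcal C$, we have $\widehat\Pi_k\le\mu\sigma^2I$. If the vectors $V_k$ are independent, have mean zero and covariance at most $\sigma^2I$, and are independent of the entire regressor sequence, then $\Pi_k\le\mu\sigma^2I$.*

*Proof.* We have ${\rm diag}\{L_k^i(L_k^i)^T\}\le{\rm diag}\{F_k^i\}\le G_k$, so $\mathbb E[\xi_k\xi_k^T]\le\mu^2\sigma^2G$. Since $0\le\mu G\le I$, we have $(I-\mu G)^2+\mu G\le I$. The first claim follows by induction in (2.5). For the second, condition on all the regressors and repeat the induction with $G_k$ in place of $G$. ∎

Put $f=1/(4m)$. For a nonempty set $S$ of sensors, let $I_S$ be its diagonal indicator matrix, and define
$$M=\nu\mathcal L+fI_S,\qquad g=M^{-1}\mathbf 1.$$
The matrix $M$ is positive definite with nonpositive off-diagonal entries, so $M^{-1}$ has nonnegative entries.

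**LEMMA 5.8.** *Under Conditions 3.1 and 3.5, there is a set $S$ with $|S|=\lceil n/4\rceil$ such that $\max_ig_i\ge cT$ in the worst-sensor case, and $\bar pg\ge cT$ in the average case.*

*Proof.* See Appendix B. ∎

Fix this $S$. Let $e_1,\dots,e_m$ be the coordinate vectors. Put $E_i=\{e_1,e_2\}$ for $i\in S$, and $E_i=\{e_3,\dots,e_m\}$ for $i\notin S$. The next lemma is the main step of the construction. It finds sensing directions along which bounded offsets produce an error of size $\sqrt T$.

**LEMMA 5.9.** *There are unit vectors $u^i\in{\rm span}\{e_1,e_2\}$ and a vector $\eta\in\mathbb R^{mn}$ with the following property. If*
$$F^i=\tfrac18u^i(u^i)^T+f\sum_{e\in E_i}ee^T,\qquad G={\rm diag}\{F^i\}+\nu\mathcal L\otimes I_m, \tag{5.9}$$
*then*
$$(G\eta)^i=\beta_iu^i,\qquad 0<\beta_i\le\bar\beta:=4+1/\nu,\qquad \mathcal E(\eta)\ge cT. \tag{5.10}$$

*Proof.* Let $z$ minimize $\frac12z^TMz-\sum_i\log z_i$ over the open positive orthant. This is the classical diagonal scaling problem; cf. [10]. The function tends to infinity at the boundary and at infinity, so the minimizer exists. It satisfies
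$$(Mz)_i=1/z_i.$$
Since $1=z_i(Mz)_i\le M_{ii}z_i^2\le2z_i^2$, we have $1/z_i\le\sqrt2$.

Write $\Gamma=M^{-1}$, so that $z_i=\sum_j\Gamma_{ij}/z_j$. Then $z_i\ge g_i/\max_jz_j$. This and the symmetry of $\Gamma$ give
$$\max_iz_i^2\ge\max_ig_i,\qquad \sum_iz_i^2=\frac12\sum_{i,j}\Gamma_{ij}\Big(\frac{z_i}{z_j}+\frac{z_j}{z_i}\Big)\ge\sum_ig_i. \tag{5.11}$$

Next let $\rho\in\{-1,1\}^n$ maximize $\rho^T\mathcal L\rho$. Reversing the sign of $\rho_i$ changes this form by $4\mathcal L_{ii}-4\rho_i(\mathcal L\rho)_i$. Hence $\rho_i(\mathcal L\rho)_i\ge1-a_{ii}\ge1/2$, and therefore
$$\nu/2\le\rho_i(M\rho)_i\le3.$$
Define
$$\eta^i=z_ie_1+\rho_ie_2,\qquad w^i=z_i^{-1}e_1+(M\rho)_ie_2,\qquad u^i=w^i/\|w^i\|.$$
Then $\nu/2\le\|w^i\|\le4$ and $\eta^i\cdot w^i=1+\rho_i(M\rho)_i\in[1,4]$.

On vectors whose blocks lie in ${\rm span}\{e_1,e_2\}$, the matrix $G$ acts as $M\otimes I_m+{\rm diag}\{u^i(u^i)^T/8\}$. Consequently
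$$(G\eta)^i=\Big(\|w^i\|+\frac{\eta^i\cdot w^i}{8\|w^i\|}\Big)u^i.$$
This gives the bounds on $\beta_i$. The bound on $\mathcal E(\eta)$ follows from (5.11) and Lemma 5.8. ∎

We now prove the theorem in four steps.

*Step 1: the signals.* Take $c_2=\min\{c_1,1/6\}$ and $h=\lfloor\tau\rfloor$. With $G$ as in (5.9), put
$$\kappa_i=\frac1h\sum_{r=0}^{h-1}(u^i)^T[(I-\mu G)^r]_{ii}\,u^i,$$
where $[\cdot]_{ii}$ is the $i$th diagonal block. Since $0\le G\le3I$ and $\mu h\le1/6$, we have $1/2\le\kappa_i\le1$. Let $\delta\in(0,1/8]$ be a constant to be fixed in Step 3, and set
$$\delta_i=\frac{\delta\beta_i}{2\bar\beta\kappa_i}\le\delta.$$

Let the $v_k^i$, $k\in\mathbb Z$, be independent and uniform on $\{-\sigma,\sigma\}$, and let $\omega_k=0$. Put
$$\varepsilon_k^i={\rm sgn}(v_{k-h}^i+\dots+v_{k-1}^i),\qquad {\rm sgn}(0)=0.$$
Using fresh independent randomness for each $(i,k)$, choose
$$\varphi_k^i=\begin{cases}u^i&\text{with probability }(1-\delta_i\varepsilon_k^i)/4,\\ \pm e&\text{with probability }1/(4m)\text{ for each sign and each }e\in E_i,\\ 0&\text{otherwise.}\end{cases} \tag{5.12}$$
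If $\theta_0=0$, then $y_k^i=v_k^i$, so (5.12) is a randomized local output feedback law. The signals are stationary, finite-valued, finitely dependent, and independent across sensors. With $v$ denoting the entire noise sequence,
$$\mathbb E[F_k^i|v]=F^i-\tfrac18\delta_i\varepsilon_k^iu^i(u^i)^T,\qquad \mathbb E[L_k^i|v]=\tfrac18(1-\delta_i\varepsilon_k^i)u^i. \tag{5.13}$$

*Step 2: the conditions.* By (5.13), $\mathbb E[F_k^i]$ is the matrix $F^i$ of (5.9). Its nonzero eigenvalues are at least $f$. Both $S$ and its complement have at least $n/4$ elements, so Condition 3.2 holds for $\lambda\le f/4$. Claim (iii) is clear from (5.9). Since $V_k$ is independent of $\mathcal F_k$, Condition 3.4 holds, and $\mathbb E[V_kV_k^T|\mathcal F_k]=\sigma^2I$.

For Condition 3.3, recall that independent centered Euclidean vectors satisfy $\mathbb E\|\sum X_j\|^4\le3(\sum\|X_j\|_{L_4}^2)^2$. Condition on the noises before time $k$ and on the randomization up to time $k$; these determine $\mathcal F_k$. Given also $v$, the matrices $F_j^i-\mathbb E[F_j^i|v]$, $j>k$, are independent and centered. Each is a difference of positive semidefinite matrices of Frobenius norm at most $1/2$, so its squared Frobenius norm is at most $1/2$. A sum of $r$ of them thus has conditional $L_4$ norm at most $(3/4)^{1/4}\sqrt r$.

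In $\sum_{j=k+1}^{k+r}\varepsilon_j^i$, the terms with $j<k+h$ contribute at most $\min\{h,r\}\le\sqrt{hr}$. The other terms are independent of the conditioning. They split into $h$ residue classes, each consisting of independent centered variables. Hence the conditional $L_4$ norm of this sum is at most
$$(1+3^{1/4})\sqrt{hr}\le3\sqrt{hr}. \tag{5.14}$$
Since $(3/4)^{1/4}+3\delta/8<1$ and $1\le h\le\tau$, Condition 3.3 holds. Lemma 5.7 now gives (i).

*Step 3: the bias.* Given $v$, the regressors are independent over time. Therefore $Z_k=\mathbb E[\widetilde\Theta_k|v]$ satisfies (5.1), with $\widetilde F_k^i$ and $\xi_k^i$ replaced by
$$\widetilde F_k^{\circ i}=-\tfrac18\delta_i\varepsilon_k^iu^i(u^i)^T,\qquad \xi_k^{\circ i}=\tfrac\mu8(1-\delta_i\varepsilon_k^i)v_k^iu^i.$$
Let $\bar Z$ and $\mathcal K$ refer to this system, with the filtration generated by the noises before time $k$. By (5.14), (A1) holds with amplitude $\delta$ and with $\delta^2h$ in place of $\tau$. Also (A2) holds with $s=\mu\sigma^2$. Since $\mathbb E\bar Z_k=0$, Proposition 5.6 and Jensen's inequality give
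$$\mathcal E\big(\mathbb E\widetilde\Theta_k-\mathbb E(\mathcal K\bar Z)_k\big)\le C\delta^4\mu^2h\sigma^2T. \tag{5.15}$$

We next compute $\mathbb E(\mathcal K\bar Z)_k$. Let $\chi$ be the mean absolute value of a sum of $h$ independent symmetric signs. Its second and fourth moments and Hölder's inequality give $\chi\ge\sqrt{h/3}$. We use three facts.

* For $j\ne i$, $\mathbb E[\varepsilon_k^i\xi_t^{\circ j}]=0$, by independence across sensors.
* $\mathbb E[\varepsilon_k^i\varepsilon_t^iv_t^i]=0$, by the symmetry $v\mapsto-v$.
* $\mathbb E[\varepsilon_k^iv_t^i]$ equals $\sigma\chi/h$ for $k-h\le t<k$, and is zero otherwise.

Insert these in $\bar Z_k=\sum_{t=0}^{k-1}(I-\mu G)^{k-1-t}\xi_t^\circ$. For $k\ge h$ we obtain $u^i\cdot\mathbb E[\varepsilon_k^i\bar Z_k^i]=\mu\sigma\chi\kappa_i/8$. By the choice of $\delta_i$ and (5.10),
$$-\mathbb E[\widetilde F_k^\circ\bar Z_k]=bG\eta,\qquad b=\frac{\delta\mu\sigma\chi}{128\bar\beta}. \tag{5.16}$$
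Thus $\mathbb E(\mathcal K\bar Z)_{k+1}=(I-\mu G)\mathbb E(\mathcal K\bar Z)_k+\mu bG\eta$ for $k\ge h$. Conditions 3.1 and 3.2 make $G$ positive definite, so $\mathbb E(\mathcal K\bar Z)_k\to b\eta$. Together with (5.10) and (5.15), this gives
$$\liminf_{k\to\infty}\mathcal E(\mathbb E\widetilde\Theta_k)^{1/2}\ge(c\delta-C\delta^2)\,\mu\sigma\sqrt{hT}.$$
Here $c$ and $C$ do not depend on $\delta$. Fix $\delta=\min\{1/8,c/(2C)\}$. Since $h\ge\tau/2$, claim (ii) follows.

*Step 4: the case $\tau=1$.* Now $\kappa_i=1$, so the signals do not depend on $\mu$. Each $\varphi_k^i$ is a function of $v_{k-1}^i$ and fresh randomness, so the regressors are i.i.d. Moreover, $\varepsilon_k^i=v_{k-1}^i/\sigma$ is independent of $(Z_{k-1},\widetilde F_{k-1}^\circ)$. Hence, for $k\ge1$,
$$-\mathbb E[\widetilde F_k^\circ Z_k]=-\mathbb E[\widetilde F_k^\circ\xi_{k-1}^\circ]=bG\eta.$$
It follows that $\mathbb E\widetilde\Theta_k\to b\eta$ whenever $\mu(1+2\nu)\le1$. Lemma 5.7 holds in this whole range, so (iv) is proved. ∎

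### 5.3. Proofs of Theorem 4.3 and Corollary 4.4.

*Upper bound.* Split $\bar\Theta_k$ into the parts driven by the noise and by the parameter variation. The first has $\mathcal E\le m\mu\sigma^2$, by Lemma 5.7. The second has $\mathcal E\le C\gamma^2T/\mu$, by Proposition 5.6 with $s=\gamma^2/\mu$. Adding the second bound in (4.1), and using $\mu\tau\le1$, gives the upper bound in (4.3).

*Lower bound.* The signals of Theorem 4.2 lie in $\mathcal C$ and have $\omega_k=0$. They show that $J(\mu)\ge c\mu^2\tau\sigma^2T$ for every $\gamma$.

For the other two terms, replace the value $u^i$ in the first line of (5.12) by $0$. Let the $\omega_k$ be i.i.d., uniform on $\{\pm e_1\}$, and independent of everything else. The regressors are now i.i.d. and exogenous, and Step 2 again shows that the signals lie in $\mathcal C$. Since $\mathbb E\|L_k^i\|^2=f$ for $i\in S$,
$$\mathbb E\|\widetilde\Theta_{k+1}\|^2\ge(1-3\mu)^2\,\mathbb E\|\widetilde\Theta_k\|^2+\mu^2\sigma^2fn/4.$$
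Hence $J(\mu)\ge c\mu\sigma^2$.

Put $x_r=(I-\mu M)^r\mathbf 1$. The first coordinates of the blocks of $\mathbb E[\widetilde\Theta_k|\omega]$ form the vector $-\gamma\sum_{r<k}(e_1\cdot\omega_{k-r})x_r$. Therefore
$$\liminf_{k\to\infty}\mathbb E\|\widetilde\Theta_k^i\|^2\ge\gamma^2\sum_{r\ge0}x_r(i)^2.$$
In the average case, we use
$$\sum_r\|x_r\|^2=\mathbf 1^T(2\mu M-\mu^2M^2)^{-1}\mathbf 1\ge\frac{\mathbf 1^Tg}{2\mu}.$$
In the worst-sensor case, note that $I-\mu M$ is substochastic, so $x_r$ is nonincreasing in $r$. Let $r_0$ be the first $r$ with $\max_ix_r(i)\le1/2$. Submultiplicativity gives $g=\mu\sum_rx_r\le2\mu r_0\mathbf 1$. Some $i$ has $x_r(i)>1/2$ for all $r<r_0$, and for this $i$,
$$\sum_rx_r(i)^2\ge\frac{r_0}4\ge\frac{\max_jg_j}{8\mu}.$$
In both cases Lemma 5.8 gives $J(\mu)\ge c\gamma^2T/\mu$. The largest of the three lower bounds is at least a third of their sum, which proves Theorem 4.3. ∎

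*Proof of Corollary* 4.4. By Theorem 4.1 and Lemma 5.7, the quantity in (a) is at most $C(\sqrt{\mu\tau T}+\mu\tau T)$. By Theorem 4.2, it is at least $c\mu\tau T-m$.

For (b), at $\mu=\mu^\circ$ the last term of (4.3) equals the larger of the first two. Their common value is $\max\{\gamma\sigma\sqrt T,\ T(\tau\sigma^2\gamma^4)^{1/3}\}$. For $\mu<\mu^\circ$, the last term is multiplied by $\mu^\circ/\mu$. For $\mu>\mu^\circ$, the first two are multiplied by at least $\mu/\mu^\circ$. ∎

## 6. Examples.

**Example 1.** We give a ring on which each sensor sees one direction of the plane, the feedback law is deterministic, and the bias can be computed exactly.

Let $n\ge6$ be even, $a_{i,i\pm1}=1/2$ with indices modulo $n$, $m=2$, and $\theta_k=0$. Let the $v_k^i$ be independent and uniform on $\{\pm\sigma\}$. Write $\alpha=\pi/n$ and $\mathbf r(t)=(\cos t,\sin t)^T$, and put
$$u^i=(-1)^i\,\mathbf r\big((2i-(-1)^i)\alpha+\pi/2\big).$$
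Each sensor switches its regressor on exactly when its previous output was negative:
$$\varphi_k^i=u^i\ \text{ if }y_{k-1}^i<0,\qquad \varphi_k^i=0\ \text{ otherwise}.$$
The regressors are i.i.d. in time and independent across sensors. Each $F^i=u^i(u^i)^T/4$ has rank one, while $n^{-1}\sum_iF^i=I_2/8$. Conditions 3.1–3.4 hold with $\lambda=1/8$ and $\tau=1$.

As in Step 4 of section 5.2, for $k\ge1$,
$$\mathbb E\widetilde\Theta_{k+1}=(I-\mu G)\mathbb E\widetilde\Theta_k+\frac{\mu^2\sigma}{16}\,{\rm col}\{u^i\}.$$
Let $\eta^i=\mathbf r((2i+(-1)^i)\alpha)/\sin\alpha$. Each $\eta^i$ equals the value at one neighbor and makes an angle $4\alpha$ with the value at the other. A direct calculation gives
$$((\mathcal L\otimes I_2)\eta)^i=2\cos\alpha\;u^i,\qquad u^i\cdot\eta^i=2\cos\alpha.$$
Hence $(G\eta)^i=2(\nu+\frac14)\cos\alpha\;u^i$. For every sensor, and whenever $\mu(1+2\nu)\le1$,
$$\lim_{k\to\infty}\|\mathbb E\widetilde\Theta_k^i\|=\frac{\mu\sigma}{4(1+4\nu)\sin(2\pi/n)}. \tag{6.1}$$

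Here $L_k^i(L_k^i)^T=F_k^i/2$, so the proof of Lemma 5.7 gives $\widehat\Pi_k\le\frac12\mu\sigma^2I$. The predicted error of each sensor is thus at most $\mu\sigma^2$. With the gains $\mu=\nu=1/2$ used in the simulations of [15], and with $n=1000$, the prediction is at most $0.5\sigma^2$. By (6.1), the true steady-state error exceeds $43\sigma^2$ at every sensor.

**Example 2.** Take the weights of the simple random walk and $\gamma=0$. Theorem 4.3 and the standard mixing estimates [9] give the following orders of $J(\mu)/(\mu\sigma^2)$.

| Network | Average | Worst sensor |
|---|---|---|
| Ring | $1+\mu\tau n^2$ | $1+\mu\tau n^2$ |
| Square two-dimensional torus | $1+\mu\tau n$ | $1+\mu\tau n$ |
| Transitive bounded-degree expander | $1$ | $1+\mu\tau\log n$ |

The last row shows that the spectral gap does not determine the error of the worst sensor.

## 7. Concluding remarks.

Under the conditions of section 3 and for small $\mu\tau$, feedback adds a term of exact order $\mu^2\tau\sigma^2t_{\rm mix}$ to the worst-case error of the worst sensor. This term limits both the deterministic performance formula of [15] and the step size rule derived from it.

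We have not determined the sharp dependence on $\lambda$, $\nu$, and $m$, and we have not treated large $\mu\tau$ or time-varying mean information matrices. For scalar parameters, for self-weights above $1/2$, and for the network average on nontransitive networks, only the upper bounds are proved.

## Appendix A. Proof of Lemma 5.5.

By (5.6) and (A1),
$$\|\Psi_k^i\|\le\delta\mu\sum_{r\ge1}(1-\mu)^{r-1}\|P^iX_{k-r}^i\|.$$
The first claim follows from Jensen's inequality.

Now let $X=Z$. Fix $i$, and put $\zeta_k=P^iZ_k^i$. By (5.1),
$$\zeta_{k+1}=(1-\mu)\zeta_k+\mu b_k+P^i\xi_k^i,\qquad b_k=\zeta_k-P^i(GZ_k)^i-\widetilde F_k^i\zeta_k.$$
The vector $b_k$ is $\mathcal F_k$-measurable, and $\|b_k\|^2\le12\,d_i(Z_k)$. Write $\Sigma(t,j)=\sum_{r=t+1}^j\widetilde F_r^i$. Solving the recursions for $\zeta$ and $\Psi$, and exchanging the sums, gives
$$\Psi_k^i=\mu\sum_{t=0}^{k-2}\alpha_t\,\Sigma(t,k-1)(\mu b_t+\xi_t^i),\qquad \alpha_t=(1-\mu)^{k-2-t}. \tag{A.1}$$

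Consider first the terms containing $b_t$, and put $r=k-t$. Conditioning on $\mathcal F_t$ and using (3.2), we get
$$\|\Sigma(t,k-1)b_t\|_{L_2}\le\sqrt{\tau r}\,\|b_t\|_{L_2}.$$
Also $(1-\mu)^{r-2}\sqrt{\mu r}\le Ce^{-\mu r/2}$. Their total contribution to (A.1) therefore has $L_2$ norm at most
$$C\sqrt{\mu\tau}\ \mu\sum_{r=2}^{k}e^{-\mu r/2}\|b_{k-r}\|_{L_2}.$$
By the Schwarz inequality, its square is at most $C\mu\tau$ times the $i$th entry of $(\Lambda\mathbb Ed(Z))_k$.

For the terms containing $\xi_t^i$, put $N_0=\lceil1/\mu\rceil$ and
$$\mathcal I_j=\{t\ge0:\ jN_0\le k-2-t<(j+1)N_0\},\qquad j\ge0.$$
On $\mathcal I_j$ we have $\alpha_t\le e^{-j}$. If $t_j$ is the least element of a nonempty block $\mathcal I_j$, then
$$\sum_{t\in\mathcal I_j}\alpha_t\Sigma(t,k-1)\xi_t^i=\Sigma(t_j,k-1)\sum_{t\in\mathcal I_j}\alpha_t\xi_t^i-\sum_{t\in\mathcal I_j}\alpha_t\Sigma(t_j,t)\xi_t^i.$$
By Hölder's inequality, (3.2), and Burkholder's inequality for Hilbert-valued martingales, the first term on the right has $L_2$ norm at most
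$$C\sqrt{\tau(j+1)N_0}\ e^{-j}\sqrt{N_0\mu s}.$$
The second term is a sum of martingale differences, since $\Sigma(t_j,t)$ is $\mathcal F_t$-measurable. By orthogonality and Hölder's inequality, its squared $L_2$ norm is at most $2e^{-2j}\tau N_0^2\mu s$.

Sum over $j$, use $N_0\le2/\mu$, and multiply by $\mu$. The contribution of these terms to (A.1) has $L_2$ norm at most $C\sqrt{\mu\tau s}$. This proves the second claim. ∎

## Appendix B. Proof of Lemma 5.8.

In the worst-sensor case, take a set that attains the maximum in Lemma 5.1(b), and shrink it to a set $S$ of size $\lceil n/4\rceil$. This can only increase the hitting times. The vector $x$ with $x_i=\mathbb E_i[H_S]$ is nonnegative, vanishes on $S$, and satisfies $(\mathcal Lx)_i=1$ off $S$. On $S$ we have $(Mx)_i\le0$. Thus $Mx\le\mathbf 1$. Since $M^{-1}$ has nonnegative entries, $x\le g$. Hence $\max_ig_i\ge t_{\rm mix}/C_0$.

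In the average case, let $\mathcal V$ be the eigenspace of $\mathcal L$ for the eigenvalue $1/t_{\rm rel}$. By transitivity, the orthogonal projector onto $\mathcal V$ has constant diagonal. So there is a centered Gaussian vector $X\in\mathcal V$ all of whose coordinates have variance one. It satisfies
$$\mathbb E\Big(\sum_i|X_i|\Big)^2\ge\frac2\pi n^2>\frac n2\,\mathbb E\|X\|^2.$$
Consequently some nonzero $x\in\mathcal V$ has $(\sum_i|x_i|)^2\ge n\|x\|^2/2$.

After changing the sign of $x$ if necessary, at least half of its coordinates are nonpositive. Choose $S$ of size $\lceil n/4\rceil$ among them. The positive part $x_+$ vanishes on $S$. Taking positive parts does not increase the Laplacian form, so $x_+^TMx_+\le\|x\|^2/t_{\rm rel}$. Since $\mathbf 1^Tx=0$, we also have $\mathbf 1^Tx_+=\frac12\sum_i|x_i|$. The Schwarz inequality gives
$$\mathbf 1^Tg=\mathbf 1^TM^{-1}\mathbf 1\ge\frac{(\mathbf 1^Tx_+)^2}{x_+^TMx_+}\ge\frac{n\,t_{\rm rel}}8.\qquad∎$$
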